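# Sharp bounds on the error of naive Bayes under many-to-one functional dependencies

Claude

*Autonomous unpublished manuscript*

## Abstract

With equal class priors, naive Bayes is optimal when all features are one-to-one functions of a single feature. We ask what remains of this guarantee when the functions lose information. For two classes and $n$ features, we prove that the naive Bayes error $R$ and the Bayes risk $R^*$ satisfy $R^n\le R^*(1-R)^{n-1}$ whenever $R\le 1/(1+e)$. The inequality is sharp for every $n$. Above this threshold a different law holds, which we determine up to a factor $1+O(1/n)$. For nested features there is no threshold, and we find all possible pairs $(R^*,R)$. Next, for every tree of functional dependencies, we compute the exact worst case of $(R-R^*)/(1-2R^*)$. This identifies the trees on which naive Bayes is never worse than a coin flip. With one derived feature, naive Bayes keeps at least a third of the optimal advantage over a coin. With two it can lose to the coin, and with three it can approach the worst possible classifier on this relative scale. Finally, we find the worst case at every noise level between an exact copy of a feature and an independent one.

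## 1. Introduction

Features are often computed from other features. A record may list a city together with its region and country, a measurement at several resolutions, or a word together with its stem and suffix. The naive Bayes classifier treats these as independent pieces of evidence, and so counts some evidence several times. This need not hurt, because distorted probabilities can still select the right class (Domingos & Pazzani, 1997).

Rish, Hellerstein and Thathachar (2001, Theorem 6) give a striking instance. With equal priors, naive Bayes is optimal if $X_i=f_i(X_1)$ for all $i$ and each $f_i$ is one-to-one. They then study noisy one-to-one maps by simulation. The dependencies listed above, however, are many-to-one.

What happens if "one-to-one" is deleted from that theorem? The feature $X_1$ still carries all the information, so naive Bayes has the correct likelihood ratio among its factors. The question is how often coarser versions of this ratio can outvote it.

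The answer has two regimes. When the Bayes risk $R^*$ is small, the worst-case error $R$ depends only on $R^*$ and the number of features: it solves $R^n=R^*(1-R)^{n-1}$ (Section 3). For example, five features can turn a Bayes risk of $0.1\%$ into an error of about $21\%$, and no more. For nested features this formula holds at every noise level (Section 4). When $R^*$ is large, the shape of the dependencies matters. For any tree of dependencies, a recursion from the leaves to the root gives the exact worst-case relative loss (Section 5). We also give a worst-case counterpart to the simulations of Rish et al. (Section 6). As in their work, the true marginals are assumed known.

Earlier analyses of naive Bayes address other aspects of dependence. Langley and Sage (1994) show by example that one redundant feature can cause errors. Kuncheva (2006) and Kuncheva and Hoare (2008) give an optimality condition and a tight error bound for two binary features. Ekdahl and Koski (2006) bound the loss caused by approximating the class-conditional distributions. Our bounds allow any number of features and values, and do not need the product approximation to be accurate.

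The closest constructions come from economics. Levy, Moreno de Barreda and Razin (2022) show that a receiver who neglects correlation can be fully manipulated with an unlimited number of signals. Here the number of signals is finite, one of them is sufficient, and the Bayes risk is prescribed. Arieli, Babichenko and Smorodinsky (2018) find the minimax squared-loss aggregator of two forecasters, one better informed than the other. Their adversarial distribution is the case $n=2$ of the example in Theorem 3(a), and its extension by repeating a signal is the full-correlation device of Levy et al. To our knowledge, the upper bounds below and the formula for trees are new.

## 2. Definitions and Background

A *problem* is a joint distribution of a class $C\in\{0,1\}$, with $P(C=0)=1/2$, and finite-valued features $X_1,\dots,X_n$, where $n\ge2$. For an event $A$, write
$$a(A)=P(A,\,C=0),\qquad b(A)=P(A,\,C=1).$$
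A *cell* of $X_i$ is an event $\{X_i=x_i\}$ of positive probability. It is *mixed* if both masses are positive, and *pure* otherwise. On a cell $A$ of $X_i$, let $\ell_i=\ln(a(A)/b(A))$.

Naive Bayes selects class 0 if $\sum_i\ell_i>0$ and class 1 if $\sum_i\ell_i<0$. Our results hold for every way of breaking ties. Naive Bayes makes no errors on a pure cell. We denote its error probability by $R$ and the Bayes risk by $R^*$, and write $t_+=\max(t,0)$.

Let $\tau$ be a tree on $\{1,\dots,n\}$ with root 1. A problem *follows* $\tau$ if, for each vertex $v$, the vector of features strictly below $v$ is independent of $C$ given $X_v$. This holds when every feature other than $X_1$ is a function of its parent. It also holds when each is obtained from its parent through a channel with fresh noise.

Two trees are of particular interest:

- The *star*, with all other vertices adjacent to the root, asks only that $X_1$ be sufficient for $C$. A problem that follows any tree follows the star.
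- The *path* $1,2,\dots,n$ describes nested features.

Noisy dependencies reduce to functional ones. Replace each $X_v$ by the tuple consisting of $X_v$ and all features below it. By conditional independence, this changes no $\ell_v$, and it changes neither $R$ nor $R^*$. In Sections 3–5 we therefore assume that **each feature other than $X_1$ is a function of its parent**. The cells of $X_1$ then determine all features, and we call them *states*.

Let $D$ be the set of states at which naive Bayes selects the strictly less probable class. All states in $D$ are mixed. Since $R^*=\sum_x\min(a(x),b(x))$, we have
$$1-2R^*=\sum_x|a(x)-b(x)|,\qquad R-R^*=\sum_{x\in D}|a(x)-b(x)|.\tag{1}$$
For $R^*<1/2$, the *relative loss* is $(R-R^*)/(1-2R^*)$. On this scale the Bayes classifier scores 0, a coin flip scores $1/2$, and the worst classifier scores 1.

A pair is *approachable* by a family of problems if it is a limit of pairs $(R^*,R)$ from that family.

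## 3. Naive Bayes on arbitrary functions of one feature

Put $d=n-1$, and define the continuous increasing function
$$\Phi_n(R)=\begin{cases}\dfrac{R^n}{(1-R)^{n-1}}, & 0\le R\le \dfrac1{1+e},\\[3mm] R\exp\left(-\dfrac{(n-1)(1-R)}{eR}\right), & \dfrac1{1+e}\le R\le 1.\end{cases}$$

We first limit the amount of misleading evidence that one feature can supply. Let $T_i$ be the evidence of $X_i$ against the true class, so $T_i=\ell_i$ if $C=1$ and $T_i=-\ell_i$ if $C=0$.

**Lemma 1** *If $K\ge e$ and $\theta=\ln K-1-1/K$, then $E(T_i-\theta)_+\le 1/K$.*

**Proof.** We prove the bound conditionally on each cell of $X_i$. On a pure cell, $T_i=-\infty$. On a mixed cell, the class masses are proportional to $1$ and $e^t$ for some $t\ge0$, and $T_i$ equals $t$ and $-t$ on them, respectively. We need
$$(t-\theta)_++e^t(-t-\theta)_+\le(1+e^t)/K.$$
If $t+\theta\ge0$, the second term vanishes, and
$$t-\theta=1+\ln(e^t/K)+1/K\le(1+e^t)/K.$$
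If $t+\theta<0$, the left side equals $t(1-e^t)-\theta(1+e^t)$. The first term is nonpositive, and $-\theta\le1/K$. ■

**Theorem 2** *Every problem that follows the star satisfies $R^*\ge\Phi_n(R)$.*

**Proof.** Assume $R>0$. Take $K,\theta$ as in Lemma 1 and any real $s$. At a state $x$, let $z$ be the mass of the class that naive Bayes selects, and let $w$ be the mass of the other class. We claim that
$$(1+s-d\theta)\,w\le e^s\min(w,z)+\sum_{i=2}^nE\big[(T_i-\theta)_+\mathbf 1_x\big].\tag{2}$$

This is trivial if $w=0$. Otherwise $x$ is mixed. Let $t_i=\pm\ell_i(x)$ be the log-odds of feature $i$ in favor of the selected class. The $i$-th expectation in (2) equals
$$w(t_i-\theta)_++z(-t_i-\theta)_+.$$

*Case $z\le w$.* The decision rule gives $\ln(z/w)+\sum_{i\ge2}t_i\ge0$, so
$$e^sz\ge w\exp\Big(s-\sum_{i\ge2}t_i\Big)\ge w\Big(1+s-\sum_{i\ge2}t_i\Big).$$
The $i$-th expectation is at least $w(t_i-\theta)$. Adding these bounds gives (2).

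*Case $z>w$.* Each expectation is at least $w(|t_i|-\theta)\ge-\theta w$, and $e^sw\ge(1+s)w$. Again (2) follows.

Summing (2) over states and applying Lemma 1 gives
$$(1+s-d\theta)R\le e^sR^*+d/K.$$
With $s=d\theta+d/(KR)$, this becomes $R^*\ge Re^{-s}$. If $R\le1/(1+e)$, choose $K=(1-R)/R$, which gives $s=d\ln K$. Otherwise choose $K=e$, which gives $s=d(1-R)/(eR)$. ■

The two branches of $\Phi_n$ correspond to two ways of misleading the classifier. Below the threshold, all derived features act on the same states. Above it, different features act on different states, each supplying odds of about $e$ to 1.

**Theorem 3**

*(a) For every tree and every $R\in[0,1/2]$, the pair $\big(R^n/(1-R)^{n-1},\,R\big)$ is approachable by problems that follow the tree.*

*(b) For each fixed $R\in(0,1)$, the least $R^*$ for which $(R^*,R)$ is approachable on the star is $(1+O(1/n))\,\Phi_n(R)$ as $n\to\infty$.*

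*(c) On the star, $\sup(R-R^*)=1-(e+o(1))\dfrac{\ln n}{n}$.*

**Proof.** Fix $j\in\{1,\dots,d\}$ and $t,\eta>0$, and let $N=\binom dj$. For each $c\in\{0,1\}$, create the following states, with unnormalized masses:

- A pure state $(c,\circ)$ has class-$c$ mass $\frac jd(e^t-e^{-jt})+\eta$.
- For each $j$-element set $I\subseteq\{2,\dots,n\}$, a state $(c,I)$ has class-$c$ mass $e^{-jt}/N$ and class-$(1-c)$ mass $1/N$.

The priors are equal by symmetry. For $i\ge2$, let $X_i=c$ on $(c,\circ)$ and on each $(c,I)$ with $i\in I$. Let $X_i=*$ on all remaining states.

The cell $\{X_i=*\}$, if present, has odds 1. The cell $\{X_i=c\}$ has class-$c$ mass $\frac jd e^t+\eta$ and other mass $\frac jd$, so its odds in favor of $c$ exceed $e^t$. Hence naive Bayes selects $c$ at $(c,I)$. Normalizing and letting $\eta\to0$, we approach the pair given by
$$\frac{1-R}{R}=\frac jd\,e^t+\Big(1-\frac jd\Big)e^{-jt},\qquad R^*=Re^{-jt}.\tag{3}$$

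(a) Take $j=d$. Then $X_2=\dots=X_n$, so the problem follows every tree, and (3) is the required pair. The endpoints follow by taking limits.

(b) Let $K=(1-R)/R$. By Theorem 2 and part (a), we only need a construction for $K<e$. Take $j=\lceil dK/e\rceil$. For large $d$, the first equation in (3) has a solution $t\in[1/2,1]$, by the intermediate value theorem. It satisfies $je^t=dK-O(de^{-j/2})$. Thus $t=1+O(1/d)$ and $te^{-t}=1/e-O(d^{-2})$. It follows that $jt=dK/e-O(1/d)$, as required.

(c) Taking $t=1$ and $j=\lceil\ln d\rceil$ in (3) gives $1-R+R^*\le(e\ln d+e+2)/d$. Conversely, fix $\gamma\in(0,1)$. If $1-R\le\gamma e(\ln d)/d$, Theorem 2 gives $R^*\ge d^{-\gamma-o(1)}$. Hence $1-R+R^*\ge\gamma e(\ln d)/d$ for every problem once $d$ is large. ■

In particular, when $R^*\le e^{-(n-1)}/(1+e)$, the sharp bound on $R$ is the root of $R^n=R^*(1-R)^{n-1}$, whatever the tree. Since $K/e>\ln K$ for $K<e$, part (b) also shows that on the star the threshold $1/(1+e)$ cannot be replaced by a larger constant independent of $n$.

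## 4. Naive Bayes on nested features

Suppose now that $X_{i+1}$ is a function of $X_i$ for every $i$. We show that the first branch of $\Phi_n$ then remains valid all the way to $R=1/2$.

Let $B$ be the event that naive Bayes selects class 0. For a union of states $A$, write
$$a_0=a(A\cap B),\quad b_0=b(A\cap B),\quad a_1=a(A\setminus B),\quad b_1=b(A\setminus B),$$
and let $r_0$ be the sum of $\min(a(x),b(x))$ over the states in $A\cap B$. If $A$ is a mixed cell of $X_k$, then $L=\exp(\sum_{i>k}\ell_i)$ is constant on $A$, finite and positive.

**Lemma 4** *For every mixed cell $A$ of $X_k$,*
$$b_0\le L^{1/k}a_0,\qquad b_1\ge L^{1/k}a_1,\tag{4}$$
$$b_0^{\,k}\le\max(L,1)\,r_0\,a_0^{\,k-1}.\tag{5}$$

**Proof.** We use induction on $k$. For $k=1$, the cell is a state and (4) is the decision rule. If the state lies in $B$, then $b\le La$ gives $b\le\max(L,1)\min(a,b)$, which is (5). Otherwise $b_0=0$.

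Let $k>1$. For fixed $L$ and $k$, both (4) and (5) are preserved under disjoint unions, the first by linearity and the second by Hölder's inequality. It therefore suffices to prove them, with the same $L$ and $k$, for each cell $A'\subseteq A$ of $X_{k-1}$. From now on $a_0,b_0,a_1,b_1,r_0$ refer to $A'$.

If $A'$ is pure, then $b_0=a_1=0$ and there is nothing to prove. Otherwise put
$$\rho=b(A')/a(A'),\qquad L'=L/\rho,\qquad \sigma=(L')^{1/(k-1)}.$$
The induction hypothesis applies to $A'$ with $L'$ and $k-1$. It gives $b_0\le\sigma a_0$ and $b_1\ge\sigma a_1$. Hence $b_0a_1\le a_0b_1$, which implies $b_0\le\rho a_0$ and $b_1\ge\rho a_1$. The number $L^{1/k}=(\rho\sigma^{k-1})^{1/k}$ lies between $\rho$ and $\sigma$, so (4) follows.

For (5), assume $b_0>0$ and put $q=b_0/a_0$. From $q\le\rho$ we get $qL'\le L$. From (4) we get $q\le\max(L,1)$. The induction hypothesis now gives
$$b_0^{\,k}=q\,a_0\,b_0^{\,k-1}\le q\max(L',1)\,r_0\,a_0^{\,k-1}\le\max(L,1)\,r_0\,a_0^{\,k-1}.\qquad■$$

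**Theorem 5** *A pair $(R^*,R)\in[0,1]^2$ is approachable on the path if and only if*
$$R\le\frac12\qquad\text{and}\qquad\frac{R^n}{(1-R)^{n-1}}\le R^*\le R.$$

**Proof.** Apply Lemma 4 with $k=n$, so that $L=1$. Every cell of $X_n$ satisfies $b_0\le a_0$ and $b_0^n\le r_0a_0^{n-1}$; for pure cells this is trivial. Exchanging the classes gives $a_1\le b_1$ and $a_1^n\le r_1b_1^{n-1}$, where $r_1$ is the analogue of $r_0$ outside $B$.

Summed over the cells, $b_0+a_1$ gives $R$, $a_0+b_1$ gives $1-R$, and $r_0+r_1$ gives $R^*$. Thus $R\le1-R$, and Hölder's inequality gives $R^n\le R^*(1-R)^{n-1}$.

Conversely, fix $R\le1/2$. The smallest claimed value of $R^*$ is approachable by Theorem 3(a). The value $R^*=R$ is attained by identical features. A mixture of two problems with disjoint sets of feature values averages their pairs $(R^*,R)$, which gives every value in between. ■

For $n=2$ the path is the only tree. Maximizing $R-R^2/(1-R)$ shows that adding one function or noisy copy of $X_1$ raises the error by at most $3-2\sqrt2\approx0.172$, and that this constant is sharp.

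## 5. Naive Bayes on trees of dependencies

Theorem 5 shows that nested features never make naive Bayes worse than a coin. This fails for two derived features that are not nested. Let $X_1=(X_2,X_3)$, with the following unnormalized masses.

| $(X_2,X_3)$ | class 0 | class 1 |
|---|---|---|
| $(1,1)$ | 7 | 0 |
| $(1,2)$ and $(2,1)$, each | 20 | 23 |
| $(0,2)$ and $(2,0)$, each | 80 | 79 |

For each listed state $(i,j)$, add the state $(-i,-j)$ with the two masses exchanged. The naive Bayes odds are $\frac{20}{23}\cdot\frac{27}{23}\cdot\frac{100}{102}>1$ in the second row and $\frac{80}{79}\cdot\frac{100}{102}<1$ in the third. Hence $R=206/411>1/2$, although one of the features is the entire observation.

We now find the worst relative loss for every tree. For $\lambda\ge1$ and $s\in[0,1]$, let
$$F_\lambda(s)=\frac{1+(\lambda-1)s}{\lambda+2-2s}.$$
The root has depth 0. Working from the leaves to the root, define
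$$s_v=\min\Big(1,\sum_{u\text{ child of }v}\kappa_u\Big),\qquad \kappa_v=\max\big(s_v,F_\lambda(s_v)\big)\ \text{ for $v$ of depth }\lambda\ge1,\tag{6}$$
and put $\kappa(\tau)=s_1$. Direct calculation gives
$$F_\lambda(s)-s=\frac{(1-s)(1-2s)}{\lambda+2-2s},\qquad 1-2F_\lambda(s)=\frac{\lambda(1-2s)}{\lambda+2-2s}.\tag{7}$$
Thus $\kappa_v=F_\lambda(s_v)\le1/2$ when $s_v\le1/2$, and $\kappa_v=s_v$ otherwise.

For a set $S$ of children of one vertex, let $V(S)$ consist of $S$ and all its descendants, and let $\kappa_S=\min(1,\sum_{v\in S}\kappa_v)$.

For the upper bound, we linearize the log-odds with the logarithmic mean, a device familiar from work on entropy in finite Markov chains (Maas, 2011). Assume for now that all states are mixed, and put
$$\mu(A)=a(A)-b(A),\qquad m(A)=\int_0^1a(A)^t\,b(A)^{1-t}\,dt.$$
Then $\ln(a(A)/b(A))=\mu(A)/m(A)$. The function $\mu$ is additive, and $m$ is superadditive by Hölder's inequality. For a function $f$ that is constant on the cells of $X_p$, define $\|f\|_p=\sum_Am(A)|f(A)|$, where the sum runs over those cells. The subscript names a vertex.

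**Lemma 6** *Let $S$ be a set of children of a vertex $p$ of depth $\lambda-1$. Put*
$$h_S=\frac1\lambda\sum_{u\in V(S)}\ell_u,\qquad \Delta_S=\|\ell_p+h_S\|_p-\|h_S\|_p.$$
*Then*
$$\Delta_S\ge(1-2\kappa_S)\|\ell_p\|_p.\tag{8}$$
*If $\kappa_S\le1/2$, then also*
$$(1-2\kappa_S)\|h_S\|_p\le\kappa_S\Delta_S.\tag{9}$$

**Proof.** We use induction on $|V(S)|$. Both claims are trivial for empty $S$.

*One child.* Let $S=\{v\}$, and write $h=h_S$, $\Delta=\Delta_S$ and $s=s_v$. Let $h',\Delta'$ be the corresponding quantities for the set of all children of $v$. With $g=\ell_v+h'$, we have
$$h=g/\lambda+h',\qquad \ell_v+h=g+g/\lambda.\tag{10}$$
The triangle inequality gives $\|\ell_v+h\|_v-\|h\|_v\ge\|g\|_v-\|h'\|_v=\Delta'$.

Consider a cell $A$ of $X_v$, made up of cells $A_j$ of $X_p$. Let $\bar m=\sum_jm(A_j)\le m(A)$. Since $h$ is constant on $A$,
$$\sum_j|\mu(A_j)+m(A_j)h|-\bar m|h|\ \ge\ |\mu(A)+\bar mh|-\bar m|h|\ \ge\ |\mu(A)+m(A)h|-m(A)|h|.$$
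Summing over $A$ gives $\Delta\ge\|\ell_v+h\|_v-\|h\|_v\ge\Delta'$. We also have $\|h\|_p\le\|h\|_v$ by superadditivity of $m$, and $\|\ell_v\|_v\le\|\ell_p\|_p$ by additivity of $\mu$.

If $s>1/2$, then $\kappa_v=s$ and only (8) is claimed. It follows from
$$\Delta\ge\Delta'\ge(1-2s)\|\ell_v\|_v\ge(1-2s)\|\ell_p\|_p.$$

If $s\le1/2$, then (10) gives $\lambda\|h\|_v\le\Delta'+(\lambda+1)\|h'\|_v$. Applying (9) to $h'$, we obtain
$$\lambda(1-2s)\|h\|_p\le\big(1+(\lambda-1)s\big)\Delta'\le\big(1+(\lambda-1)s\big)\Delta.$$
Dividing by $\lambda+2-2s$ and using (7) gives (9). Then (8) follows from (9) and $\|\ell_p\|_p\le\Delta+2\|h\|_p$.

*Several children.* We have $h_S=\sum_{v\in S}h_{\{v\}}$. For real $y$ and $h$, let
$$\varphi(y,h)=|y|+|h|-|y+h|=2\min\big(|y|,\,(-h\operatorname{sgn}y)_+\big).$$
Inequality (8) is equivalent to
$$\sum_Am(A)\,\varphi\big(\ell_p(A),h_S(A)\big)\le2\kappa_S\|\ell_p\|_p.\tag{11}$$
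The function $\varphi$ is subadditive in $h$ and at most $2|y|$. So (11) follows from the case of one child.

Suppose $\kappa_S\le1/2$, and let $H=\sum_{v\in S}\|h_{\{v\}}\|_p$. Rearranging (9) for one child and using the triangle inequality gives
$$\|h_{\{v\}}\|_p\le\kappa_v\big(\|h_{\{v\}}\|_p+\|\ell_p+h_{\{v\}}\|_p\big)\le\kappa_v\big(H+\|\ell_p+h_S\|_p\big).$$
Summing over $v$ gives
$$(1-\kappa_S)\|h_S\|_p\le(1-\kappa_S)H\le\kappa_S\|\ell_p+h_S\|_p,$$
which is (9). ■

For the matching examples we work directly with linearized log-odds. Let $S$ be a set of children of a vertex of depth $\lambda-1$. An *$S$-gadget* consists of:

- a finite set of points, with a distinguished *apex* $o$;
- real *charges* $\mu(x)$ and *weights* $w(x)$, extended additively to sets, with $\mu(o)=1$, $w(o)=0$, and $w(x)>0$ for $x\ne o$;
- for each $u\in V(S)$, a partition of the points in which $\{o\}$ is not a block. If the parent of $u$ lies in $V(S)$, each block of $u$ is a union of blocks of its parent.

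Let $y_u(x)=\mu(A)/w(A)$, where $A$ is the block of $u$ containing $x$. At every $x\ne o$ with $\mu(x)\ne0$, we require the *score*
$$\lambda\,\frac{\mu(x)}{w(x)}+\sum_{u\in V(S)}y_u(x)$$
to have sign strictly opposite to that of $\mu(x)$. The *gain* of the gadget is $\Gamma=\sum_{x\ne o}|\mu(x)|$.

Every $S$ has a *trivial* gadget of gain 0. It consists of the apex and one point of charge 0 and weight 1, which share a block in every partition.

**Lemma 7** *The supremum of $\Gamma/(1+\Gamma)$ over $S$-gadgets is at least $\kappa_S$.*

**Proof.** We again use induction on $|V(S)|$. The trivial gadget handles empty $S$.

*One child.* Let $S=\{v\}$, and take a gadget of gain $\Gamma'$ for the children of $v$. Fix $0<\beta<1/\lambda$. Split its apex into a new apex $o$, of charge $1+\beta$ and weight 0, and a point $o'$, of charge $-\beta$ and weight $\eta>0$. Both points remain in the blocks of the old apex. The partition of $v$ consists of $\{o,o'\}$ and singletons.

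At each old non-apex point, $y_v(x)=\mu(x)/w(x)$, so its score tends to its old score as $\eta\to0$. The score of $o'$ is $(1-\lambda\beta)/\eta+O(1)$. Thus all signs are as required for small $\eta$. Dividing the charges by $1+\beta$ gives an $S$-gadget of gain
$$\Gamma=\frac{\Gamma'+\beta}{1+\beta}.$$
Put $s'=\Gamma'/(1+\Gamma')$. The ratio $\Gamma/(1+\Gamma)$ tends to $s'$ as $\beta\to0$, and to $F_\lambda(s')$ as $\beta\to1/\lambda$. Since $F_\lambda$ is continuous and increasing, the induction hypothesis gives the claim.

*Several children.* Split $S$ into nonempty sets $S_1,S_2$, and take gadgets $G_1,G_2$ for them with gains $\Gamma_1,\Gamma_2$. Fix an integer $N\ge1$ and a large number $M$.

To *attach* a copy of a gadget at a point $x$ in generation $j$, identify its apex with $x$, multiply its charges by $\mu(x)$, and multiply the weights of its new points by $M^j$. The point $x$ keeps its own weight.

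In generation 1, attach both $G_1$ and $G_2$ at a new apex $o$. In each of generations $2,\dots,N$, attach a copy of $G_{3-i}$ at every point created by a copy of $G_i$ in the previous generation. In generation $N+1$, do the same with the trivial $S_{3-i}$-gadget. For $u\in V(S_i)$, use the blocks of all attached $S_i$-gadgets, which are pairwise disjoint. The points not covered belong to generation $N+1$ and have charge zero; make them singletons.

Consider a point of nonzero charge, created in generation $j$ by a copy of $G_i$ attached at $x$. The weight of $x$ is $O(M^{j-1})$. The terms in the point's score that come from $V(S_{3-i})$ are $O(M^{-j-1})$, because no block consists of an apex alone. So, as $M\to\infty$, its score multiplied by $M^j$ tends to $\mu(x)$ times its score in $G_i$. For large $M$ we therefore have an $S$-gadget.

Its gain is the sum of all alternating products $\Gamma_1\Gamma_2\Gamma_1\cdots$ and $\Gamma_2\Gamma_1\Gamma_2\cdots$ of lengths $1,\dots,N$. As $N\to\infty$, this tends to
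$$\frac{\Gamma_1+\Gamma_2+2\Gamma_1\Gamma_2}{1-\Gamma_1\Gamma_2}$$
if $\Gamma_1\Gamma_2<1$, and to infinity otherwise. In both cases,
$$\frac{\Gamma}{1+\Gamma}\longrightarrow\min\Big(1,\ \frac{\Gamma_1}{1+\Gamma_1}+\frac{\Gamma_2}{1+\Gamma_2}\Big).$$
The induction hypothesis completes the proof. ■

**Theorem 8** *Every problem that follows $\tau$ satisfies*
$$R-R^*\le\kappa(\tau)\,(1-2R^*).$$
*For every $\tau$, the constant $\kappa(\tau)$ is the smallest possible.*

**Proof.** Let $S$ be the set of children of the root. The naive Bayes log-odds are $\ell_1+h_S$, so $\varphi(\ell_1,h_S)=2|\ell_1|$ on $D$. If all states are mixed, (1) and (11) give
$$2(R-R^*)=\sum_{x\in D}m(x)\,\varphi\big(\ell_1(x),h_S(x)\big)\le2\kappa(\tau)\sum_x|\mu(x)|=2\kappa(\tau)(1-2R^*).$$
If some states are pure, add $\eta>0$ to both masses of every state and renormalize. Apply (11), keeping only the terms in the original set $D$. Those states were already mixed, so their terms converge as $\eta\to0$, and the same bound follows.

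For sharpness, take an $S$-gadget of gain $\Gamma$. Give its apex a positive weight, small enough to preserve the required signs. Use its points as states and its partitions as features, with masses
$$a(x)=w(x)+\epsilon\mu(x),\qquad b(x)=w(x)-\epsilon\mu(x).$$
To equalize the priors, add a copy with disjoint feature values and the classes exchanged. Then normalize.

In the first copy, the naive Bayes log-odds equal $2\epsilon$ times the score, plus $O(\epsilon^3)$. The second copy is symmetric. For small $\epsilon>0$, every non-apex point of nonzero charge therefore lies in $D$. By (1), the relative loss is at least $\Gamma/(1+\Gamma)$. Now apply Lemma 7. ■

**Corollary 9** *Naive Bayes has $R\le1/2$ on all problems that follow $\tau$ if and only if $\kappa(\tau)\le1/2$. Moreover:*

*(a) For the path, $\kappa(\tau)=(n-1)/(2n-1)$.*

*(b) For the star, $\kappa(\tau)=\min(1,(n-1)/3)$.*

*(c) Let $\tau$ be a path of $q$ features, starting at the root, that forks at its end into two paths of $d_1$ and $d_2$ further features. Then $\kappa(\tau)\le1/2$ if and only if $q^2\ge4d_1d_2$.*

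**Proof.** The first claim follows from Theorem 8. Induction using (6) shows that a path of $j$ vertices ending in a leaf, whose top vertex $v$ has depth $\lambda$, has $\kappa_v=j/(\lambda+2j)$. This gives (a) and (b).

For (c), by (7), $\kappa_v\le1/2$ holds exactly when $s_v\le1/2$. The condition therefore reduces to
$$\frac{d_1}{q+2d_1}+\frac{d_2}{q+2d_2}\le\frac12,$$
which is equivalent to $q^2\ge4d_1d_2$. ■

Thus the worst relative losses with one, two and three derived features are $1/3$, $2/3$ and $1$. The examples in Theorem 8 have $R^*$ close to $1/2$, so their absolute losses are small. Theorem 3(c) shows how large the absolute loss becomes with many features.

## 6. Noisy one-to-one dependencies

We finally return to the generator FUNC1 of Rish et al. (2001). It has two features with $k$ values each. After relabeling, $X_2=X_1$ with probability $1-\delta$, and otherwise $X_2$ is uniform on the other values.

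For $\delta\le(k-1)/k$, put $\varepsilon=\delta k/(k-1)$. Then $X_2$ is a copy of $X_1$ with probability $1-\varepsilon$, and a fresh uniform value with probability $\varepsilon$. Naive Bayes is optimal at $\varepsilon=0$ and at $\varepsilon=1$. The simulations of Rish et al. show a positive average loss in between. The worst case has a closed form.

**Theorem 10** *For $0<\varepsilon<1$ and any class-conditional distributions of $X_1$,*
$$R-R^*\le\big(\tfrac12-R^*\big)\min\big(\varepsilon,\ 2(1-\varepsilon)R^*\big).$$
*For every $k\ge3$, every such $\varepsilon$ and every $R^*\in(0,1/2)$, some problem has $R-R^*$ at least $1-2/k$ times this bound.*

**Proof.** Let $p_c(x)=P(X_1=x\mid C=c)$ and
$$W=\sum_x(p_0(x)-p_1(x))_+=1-2R^*.$$
Let $\nu_x$ be the fraction of values $y$ for which naive Bayes selects the strictly less probable class at $(x,y)$. This never happens at $y=x$, where $\ell_1$ and $\ell_2$ have the same sign. Therefore
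$$R-R^*=\frac\varepsilon2\sum_x|p_0(x)-p_1(x)|\,\nu_x.\tag{12}$$

The likelihood ratio of $X_2$ is
$$\Lambda(y)=\frac{(1-\varepsilon)p_0(y)+\varepsilon/k}{(1-\varepsilon)p_1(y)+\varepsilon/k},\qquad\text{so}\qquad\frac1k\sum_y(\Lambda(y)-1)_+\le\frac{(1-\varepsilon)W}{\varepsilon}.$$
If $p_1(x)>p_0(x)$, each value counted in $\nu_x$ satisfies $p_0(x)(\Lambda(y)-1)\ge p_1(x)-p_0(x)$. Together with the symmetric case, this gives
$$|p_0(x)-p_1(x)|\,\nu_x\le\min(p_0(x),p_1(x))\,\frac{(1-\varepsilon)W}{\varepsilon}.$$
By (12), $R-R^*\le(1-\varepsilon)W(1-W)/2$.

Also, a value $y$ counted in $\nu_x$ has $\Lambda(y)>1$ when $p_1(x)>p_0(x)$, and $\Lambda(y)<1$ when $p_0(x)>p_1(x)$. These two sets of values are disjoint, so (12) gives $R-R^*\le\varepsilon W/2$. This proves the upper bound.

For the example, put $g=\min\big(W,(1-\varepsilon)W(1-W)/\varepsilon\big)$. Let $(p_0(x),p_1(x))$ equal $(1-W,\,1-W+g)$ at $x=1$, equal $(0,\,W-g)$ at $x=2$, and equal $(W/(k-2),\,0)$ at each $x\ge3$. The Bayes risk is $(1-W)/2$. For $y\ge3$ we have $\Lambda(y)>1+g/(1-W)$, so $\nu_1\ge1-2/k$. Now apply (12). ■

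Maximizing over $R^*$ and letting $k\to\infty$ gives the exact envelope
$$\sup(R-R^*)=\begin{cases}\dfrac{\varepsilon(1-2\varepsilon)}{2(1-\varepsilon)},&0\le\varepsilon\le1/3,\\[3mm]\dfrac{1-\varepsilon}{8},&1/3\le\varepsilon\le1.\end{cases}$$
It has a single peak, of height $(3-2\sqrt2)/2\approx0.086$, at $\varepsilon=1-1/\sqrt2$.

## 7. Conclusions

Once functional dependencies lose information, naive Bayes can be far from optimal, and its worst case can be computed. At small Bayes risk the number of features determines it, through $R^n=R^*(1-R)^{n-1}$. Nested features obey this law at every noise level. For a general tree, the recursion (6) gives the exact worst relative loss and decides whether naive Bayes can lose to a coin.

Our results concern two classes with equal priors. For a fixed branching tree, they do not determine the whole curve of $R$ against $R^*$ between the two regimes. Other open directions are unequal priors, more classes, and dependency graphs in which a feature is a function of each of several incomparable features.
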